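# Minimax estimation of quantum state overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the overlap $\mathrm{Tr}\,\rho\sigma$ can be estimated from $N$ copies of $\rho$ and $M\ge N$ copies of $\sigma$, with no prior, no unbiasedness constraint and no promise of purity. We give a closed formula for the mean square error of an explicit estimator in the worst case, valid in every dimension. For large $N$, no collective measurement improves on it by more than $(M+N)^{-\sqrt N/6}$, even for pure qubits. The formula is exactly the minimax error above the sharp threshold $M\sim\frac{\pi^2}{2}N^{3/2}$, and is strictly larger below it. We also extend the exact Bayesian solution from Haar-random pure states to independent mixed states with arbitrary unitarily invariant priors, and give a finite-sample form of the local bound.

---

*Introduction.—* The overlap $c=\mathrm{Tr}\,\rho\sigma$ is usually estimated by repeating the swap test [1]. Fanizza, Rosati, Skotiniotis, Calsamiglia and Giovannetti [2] showed that a collective measurement does better, and found the optimal mean square error (MSE) for pure states in two settings. At fixed $c\in(0,1)$ and fixed $M-N$, the Cramér–Rao limit is asymptotic to $4c(1-c)/(M+N)$. For Haar-random states in dimension $d$, the least average MSE is
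$$\frac{(d-1)(d+M+N)}{d(d+1)(d+M)(d+N)}.\tag{1}$$

For mixed states, Bădescu, O'Donnell and Wright [3] found the best unbiased estimator and its variance. Asymptotic Cramér–Rao efficiency of estimators of this type is proved in [4]. The sample complexity $\Theta(\varepsilon^{-2})$ is known up to constant factors [5,6], also for the root fidelity when at least one state is pure [7]. For arbitrary estimators and no prior, these results describe the best guaranteed error to leading order at most.

Our main result determines this minimax error up to a remainder smaller than every power of $M+N$, and locates the threshold at which the remainder vanishes. As $M\to\infty$ it reduces to the classical solution for a binomial proportion [8]. We also remove the purity assumption from both results of [2], and the asymptotics from the local one. Proofs are in the Supplemental Material (SM).

*Assessing a strategy.—* Let $M\ge N\ge1$, $s=M+N$ and $2\le d<\infty$. A strategy is a POVM on $\Omega=\rho^{\otimes N}\otimes\sigma^{\otimes M}$ with real outcomes and finite second moment. Write $v(\rho,\sigma)$ for its MSE. The minimax error is
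$$R_d=\inf_{\text{strategies}}\ \sup_{\rho,\sigma}\ v(\rho,\sigma).$$
Restricting the supremum to pure states defines $R_{\rm pure}\le R_d$, which does not depend on $d$. The basic observable is the unbiased estimator of [3],
$$T=\frac1{MN}\sum_{i=1}^N\sum_{j=1}^M F_{ij},$$
where $F_{ij}$ swaps the $i$th copy of $\rho$ with the $j$th copy of $\sigma$.

*Local estimation.—* Put
$$v_0=\frac{\mathrm{Tr}\,\rho\sigma^2-c^2}{N}+\frac{\mathrm{Tr}\,\rho^2\sigma-c^2}{M}.$$
For every pair of states, the least MSE of a locally unbiased strategy satisfies
$$v_0\le v_{\rm loc}\le v_0+\frac1{MN}.\tag{2}$$
For pure states, the Fisher information $H(c)$ of the optimal measurement obeys
$$0\le\frac1{H(c)}-c(1-c)\Big(\frac1M+\frac1N\Big)\le\frac{(1-c)^2}{MN}.\tag{3}$$
This contains the asymptotic limit of [2] and holds for all $M,N$. Both bounds follow quickly from the variance in [3] and Helstrom's argument [9].

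*Bayesian estimation.—* Let $\rho,\sigma$ be independent, each with an arbitrary unitarily invariant law. Define
$$\Gamma_n=\mathbb E\,\rho^{\otimes n},\qquad P_\rho=\mathbb E\,\mathrm{Tr}\,\rho^2,\qquad Q_\rho=\mathrm{Tr}\big[(\Gamma_N^{-1}\otimes\mathbb 1)\Gamma_{N+1}^2\big],$$
with the inverse taken on the support. Define $P_\sigma,Q_\sigma$ likewise, using $M$ copies. The least average MSE is exactly
$$v_{\rm bay}=\frac{(P_\rho-\frac1d)(P_\sigma-\frac1d)-(Q_\rho-\frac1d)(Q_\sigma-\frac1d)}{d^2-1}.\tag{4}$$
Each $Q$ is an explicit finite sum over Young diagrams. For the induced measures [10], obtained by tracing ancillas of dimensions $r,r'$ out of Haar-random pure states, this becomes
$$v_{\rm bay}=\frac{d^2-1}{d^2(dr+1)(dr'+1)}\left[1-\frac{MN}{(dr+N)(dr'+M)}\right].\tag{5}$$
The prefactor is the known prior variance of $c$ [11]. Equation (1) is the case $r=r'=1$.

*Minimax estimation.—* Shrink $T$ towards the overlap at which its variance on pure states is largest:
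$$\hat c=\frac{MN\,T+\kappa c_*}{MN+\kappa},\qquad \kappa=\sqrt{MN(s-1)},\qquad c_*=\frac{s-2}{2(s-1)}.\tag{6}$$
Shrinking to equalize the error is the device of [8], which has also been used in tomography [12]. On every pair of states, $\hat c$ has MSE at most
$$\boxed{\,V=\frac{(M+N)^2}{4(M+N-1)\big(\sqrt{MN}+\sqrt{M+N-1}\big)^2}\,}\tag{7}$$
with equality on all pure pairs. The substance of the result is the converse. For all large $N$, all $M\ge N$ and all $d$,
$$V-(M+N)^{-\sqrt N/6}\le R_{\rm pure}\le R_d\le V.\tag{8}$$
Moreover, for every $\varepsilon>0$ and $N\ge N_0(\varepsilon)$,
$$\begin{aligned}R_{\rm pure}=R_d=V\quad&\text{if } M\ge(\tfrac{\pi^2}2+\varepsilon)N^{3/2},\\ R_{\rm pure}\le R_d<V\quad&\text{if } M\le(\tfrac{\pi^2}2-\varepsilon)N^{3/2}.\end{aligned}\tag{9}$$
Thus arbitrary mixed states are no harder than pure qubits, to all orders in $1/N$.

The proof shows that $\hat c$ can be beaten on pure states precisely when a second-order differential inequality has a polynomial solution of degree at most $N$. Every solution must fall steeply near $c=0$. This gives (8), and the degree needed for such a fall gives (9). The use of differential inequalities to prove minimaxity goes back to [13]. The maximum-principle and balayage arguments are standard tools for fast decreasing polynomials [14].

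*Performance comparison.—* For $M=N$, the worst-case MSE is $1/N$ for the unbiased swap-test estimate and $1/(2N-1)$ for $T$. At $N=10$ these are $0.100$ and $0.053$, while $V\approx0.026$. At $N=100$ they are $0.0100$ and $0.0050$, while $V\approx0.0039$. As $M\to\infty$, $V$ tends to the binomial value $1/[4(1+\sqrt N)^2]$.

*Gate complexity.—* The operator $MN\,T$ is the sum of all transpositions of the $s$ systems, minus the corresponding sums within the two groups. These three sums commute and can be read from three weak Schur samplings, which have polynomial-size circuits [3,15]. The rest of (6) is classical post-processing.

*Noise robustness.—* Suppose Haar-random states $\psi,\phi$ pass through depolarizing channels with known shrinking factors $\alpha_0,\alpha_1>0$. Then $c-\frac1d=\alpha_0\alpha_1(|\langle\psi|\phi\rangle|^2-\frac1d)$. Dividing (4) by $(\alpha_0\alpha_1)^2$ therefore gives the exact optimal error for the noiseless overlap, for all $d,M,N$. Reference [2] evaluated this error for qubits at leading order.

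*Conclusions.—* Formula (7) gives the best guaranteed precision of overlap estimation, exactly above the threshold in (9) and to all orders below it. The exact size of the remainder below the threshold, and the behaviour in the critical window, remain open. We have not computed the constants $N_0$.

---

# SUPPLEMENTAL MATERIAL

## A. Statistics of the observable $T$

We collect the known facts that are needed and derive a differential equation for the outcome probabilities on pure states.

We have $\mathrm{Tr}\,\Omega T=c$. A product of two swaps has expectation $1$, $\mathrm{Tr}\,\rho^2\sigma$, $\mathrm{Tr}\,\rho\sigma^2$ or $c^2$, according as they share both systems, only the copy of $\sigma$, only the copy of $\rho$, or neither. Counting these cases gives the variance [3]:
$$MN\operatorname{Var}T=1+(N-1)\mathrm{Tr}\,\rho^2\sigma+(M-1)\mathrm{Tr}\,\rho\sigma^2-(s-1)c^2.\tag{S1}$$
For a strategy $E$, put $S=\int x\,E(dx)$. Since $\int(x-S)E(dx)(x-S)\ge0$,
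$$v(\rho,\sigma)\ge\mathrm{Tr}\,\Omega(S-c)^2,\tag{S2}$$
with equality for the spectral measurement of $S$.

For pure states we use the following result of [2], with its spin label written as $J=s/2-j$. Let $\Pi_j$, $0\le j\le N$, project onto the component of $\mathrm{Sym}^N\otimes\mathrm{Sym}^M$ with Young diagram $(s-j,j)$. The Haar average of $U^{\otimes s}\Omega\,U^{\dagger\otimes s}$ is $\sum_jp_j(c)\,\Pi_j/\mathrm{Tr}\,\Pi_j$, where
$$p_j(c)\propto(1-c)^j\sum_l\binom{M-j}l\binom{N-j}l c^l.$$
The omitted factor is positive and depends only on $j,M,N$.

Two consequences will be used.

1. By averaging over $U$ and applying Jensen's inequality, any strategy can be replaced by a deterministic function of $j$ without increasing its worst-case MSE on pure states.
2. The polynomial $p_j$ vanishes to order exactly $j$ at $c=1$. Hence $p_0,\dots,p_N$ form a basis of the polynomials of degree at most $N$.

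On the $j$th component, the sum of all transpositions equals the content sum $\binom s2-j(s+1-j)$. So $T$ takes the distinct values $T_j=1-j(s+1-j)/MN$. We claim that
$$c(1-c)^2p_j''+(1-c)\big(1+(s-1)c\big)p_j'=MN(T_j-c)\,p_j.\tag{S3}$$
Indeed, the sum over $l$ is $y={}_2F_1(j-M,j-N;1;c)$, which satisfies
$$c(1-c)y''+[1+(s-1-2j)c]\,y'=(M-j)(N-j)\,y.$$
Substituting $p_j\propto(1-c)^jy$ turns the left side of (S3) into $p_j$ times
$$(1-c)(M-j)(N-j)-j-jc(s-j)=MN(T_j-c).$$

## B. Local error and Fisher information

Call a strategy locally unbiased at $(\rho,\sigma)$ if its mean agrees with $c$ to first order along every smooth rank-preserving curve through that pair.

**Theorem 1.** *Equation (2) holds for all pairs of states. The Fisher information $H(c)=\sum_j(p_j')^2/p_j$ satisfies (3) for $0<c<1$.*

*Proof.* Put $A=(\sigma-c)/N$ and $B=(\rho-c)/M$. Consider the normalized curves $\rho_t\propto e^{tA/2}\rho e^{tA/2}$ and $\sigma_t\propto e^{tB/2}\sigma e^{tB/2}$. At $t=0$ we have $\dot\Omega=(L\Omega+\Omega L)/2$ with $L=\sum_iA_i+\sum_jB_j$, and $\dot c=\mathrm{Tr}\,\Omega L^2=v_0$.

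Local unbiasedness gives $v_0=\mathrm{Re}\,\mathrm{Tr}[\Omega L(S-c)]$. Cauchy–Schwarz and (S2) then give $v\ge v_0$. In the other direction, (S1) and $\mathrm{Tr}\,\rho^2\sigma\ge c^2$ give
$$\operatorname{Var}T-v_0=\frac{1-\mathrm{Tr}\,\rho^2\sigma-\mathrm{Tr}\,\rho\sigma^2+c^2}{MN}\le\frac1{MN}.$$

For pure states the numerator is $(1-c)^2$. The estimator $c+p_j'(c)/[p_j(c)H(c)]$ is locally unbiased with variance $1/H$, so $1/H\ge v_0$. The classical Cramér–Rao inequality gives $1/H\le\operatorname{Var}T$. ∎

## C. Optimal global error for invariant priors

Following [2], we use Personick's method [16]. Unitary invariance makes the answer factorize between the two states.

**Theorem 2.** *For independent unitarily invariant priors the least average MSE is (4), and a projective measurement attains it. For induced measures it equals (5).*

*Proof.* Let $B_l$, $1\le l\le d^2-1$, be an orthonormal basis of traceless Hermitian matrices. Put $x_l=\mathrm{Tr}\,\rho B_l$ and $\eta_l=\mathbb E[x_l\rho^{\otimes N}]$. Primes denote the same objects for $M$ copies of $\sigma$. Then $c-\frac1d=\sum_lx_lx_l'$, and
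$$\Gamma:=\mathbb E\,\Omega=\Gamma_N\otimes\Gamma'_M,\qquad \eta:=\mathbb E\big[(c-\tfrac1d)\Omega\big]=\sum_l\eta_l\otimes\eta_l'.$$

By Schur–Weyl duality, $\Gamma_N$ is a linear combination of permutations. Each $\eta_l$ is permutation invariant, so it commutes with $\Gamma_N$. Also $-\Gamma_N\le\eta_l\le\Gamma_N$, so its support lies in that of $\Gamma_N$. Thus $S_0=\frac1d+\Gamma^{-1}\eta$ is Hermitian, and
$$\mathbb E\,\mathrm{Tr}\,\Omega(S-c)^2=\mathbb E(c-\tfrac1d)^2-\mathrm{Tr}\,\Gamma^{-1}\eta^2+\mathrm{Tr}\,\Gamma(S-S_0)^2.$$
By (S2), measuring $S_0$ is optimal.

The real symmetric matrices $\mathbb E\,x_lx_m$ and $\mathrm{Tr}\,\Gamma_N^{-1}\eta_l\eta_m$ are invariant under the adjoint representation, which is irreducible. Both are therefore scalar. The first has trace $P_\rho-\frac1d$. The second has trace $Q_\rho-\frac1d$, because
$$\Gamma_{N+1}=\Gamma_N\otimes\frac{\mathbb 1}d+\sum_l\eta_l\otimes B_l.$$
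Contracting each matrix with its primed counterpart proves (4).

To make $Q_\rho$ explicit, let $\gamma_Y$ be the eigenvalue of $\Gamma_{|Y|}$ on the block with Young diagram $Y$. Let $\chi_Y$ and $\omega_Y$ be the dimensions of the unitary and permutation irreps. Then $\chi_Y\gamma_Y$ is the prior mean of the Schur polynomial of $\rho$ indexed by $Y$. The branching rule gives
$$Q_\rho=\sum_{Y\vdash N,\ \gamma_Y>0}\ \ \sum_{Y'=Y+\square}\omega_Y\,\chi_{Y'}\,\frac{\gamma_{Y'}^2}{\gamma_Y},$$
where all diagrams have at most $d$ rows.

For the induced measure, tracing the ancillas out of the normalized symmetric projector gives
$$\Gamma_n=\frac{\sum_{\pi\in S_n}r^{\mathrm{cycles}(\pi)}\,\pi}{dr(dr+1)\cdots(dr+n-1)}.$$
Hence $P_\rho=(d+r)/(dr+1)$. Jucys' identity [17] reads $\Gamma_{N+1}=(\Gamma_N\otimes\mathbb 1)(r+X)/(dr+N)$, where $X$ is the sum of the transpositions $(i,N+1)$, $i\le N$. So $Q_\rho=(r+NP_\rho)/(dr+N)$. Therefore
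$$P_\rho-\frac1d=\frac{d^2-1}{d(dr+1)},\qquad Q_\rho-\frac1d=\frac N{dr+N}\Big(P_\rho-\frac1d\Big),$$
and (5) follows. ∎

## D. Minimax mean square error

We reduce the problem to a differential inequality, bound its solutions, and then decide when it has a solution of degree at most $N$.

**Theorem 3.** *The following hold in every dimension $d\ge2$, with $N_0$, $N_0(\varepsilon)$ and $C_0$ independent of $d$.*

*(a) For all $M\ge N\ge1$, the estimator (6) has MSE at most $V$, with equality on pure states.*

*(b) Equation (8) holds for $M\ge N\ge N_0$.*

*(c) If $N\ge N_0(\varepsilon)$ and $M\ge(\pi^2/2+\varepsilon)N^{3/2}$, then $R_{\rm pure}=R_d=V$. The same holds for every $N\ge1$ if $M\ge C_0N^{3/2}$.*

*(d) If $N\ge N_0(\varepsilon)$ and $N\le M\le(\pi^2/2-\varepsilon)N^{3/2}$, then $R_d<V$.*

### 1. Upper bound and the differential inequality

Since $\mathrm{Tr}\,\rho^2\sigma\le c$ and $\mathrm{Tr}\,\rho\sigma^2\le c$, (S1) gives
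$$M^2N^2\operatorname{Var}T\le MN(1-c)\big(1+(s-1)c\big)=\kappa^2\big[(1-c_*)^2-(c-c_*)^2\big],$$
with equality for pure states. The bias of $\hat c$ is $\kappa(c_*-c)/(MN+\kappa)$. Its MSE is thus at most $\kappa^2(1-c_*)^2/(MN+\kappa)^2=V$. This proves (a).

Let $\hat c_j$ be the value of $\hat c$ at $T=T_j$. Write any function of $j$ as $\hat c_j+e_j$, and set $f=\sum_je_jp_j$. By (S3), its MSE on pure states is
$$V+\frac{2\,Kf(c)}{MN+\kappa}+\sum_je_j^2\,p_j(c),\tag{S4}$$
where
$$Kf=c(1-c)^2f''+(1-c)\big(1+(s-1)c\big)f'+\kappa(c_*-c)f.$$
Every real polynomial of degree at most $N$ arises as such an $f$. Since the $e_j$ can be scaled down, $R_{\rm pure}<V$ holds exactly when one of these polynomials has $Kf<0$ on $[0,1]$.

From now on, asymptotic statements refer to $N\to\infty$, uniformly in $M$ in the range considered. Put
$$k=\frac\kappa s,\qquad\delta=kc_*,\qquad a=\frac{4\delta}s,\qquad n_*=\frac2\pi\sqrt{\delta s}=\frac{4\delta}{\pi\sqrt a}.$$
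For $N\ge2$ we have $2\delta\le k\le3\delta$ and $k\le\sqrt s/2$, so $a\le s^{-1/2}$. Also $\delta=(\frac12+o(1))\sqrt{MN/s}$ and
$$(1-o(1))\sqrt{N/8}\le\delta\le\sqrt N/2.$$
It follows that, for some $\varepsilon'>0$ and all large $N$, the first hypothesis of (c) implies $N\le(1-\varepsilon')n_*$. Likewise the hypothesis of (d) implies $N\ge(1+\varepsilon')n_*$.

Let $d\nu=\frac2\pi\sqrt{(1-y)/y}\,dy$ be the Marchenko–Pastur probability measure on $[0,1]$. It satisfies $\int d\nu/\sqrt{1-y}=4/\pi$. For fixed $\theta\in[\frac12,1)$ and $z\ge1$, define
$$g(z)=\int\frac{d\nu(y)}{z-\theta y}=\frac2{z\big(1+\sqrt{1-\theta/z}\big)},\qquad\Phi(z)=\int_1^zg\ \ge\ \log z.$$
Set $\mu(c)=(\delta/a)\,g(c/a)$. For $c\ge a$,
$$\frac\delta c\le\mu\le\frac{2\delta}c\le\frac s2,\qquad\theta\mu^2-s\mu+\frac{s\delta}c=0,\qquad|\mu'|\le\frac\mu{(1-\theta)c}.\tag{S5}$$
Constants $C$ depend only on $\theta$ and may change from line to line.

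### 2. Decay of solutions and the lower bound

**Lemma.** *Fix $\theta$ and let $N$ be large. Suppose a real polynomial $f$ satisfies $Kf\le-\Delta\le0$ on $[a,1]$, and put $B=|f(a)|+a|f'(a)|$. Then*
$$\Delta\le5sB\,(256a)^\delta,\tag{S6}$$
$$|f(c)|\le C\delta B\,e^{-\theta\delta\,\Phi(c/a)}\qquad(a\le c\le\theta).\tag{S7}$$

*Proof.* Use the variable $t=-\log(1-c)$, with dots for $t$-derivatives, and let $t_a$ correspond to $c=a$. Then
$$\frac{Kf}c=\ddot f+b\dot f+qf,\qquad b=s+\frac1c,\qquad q=s\Big(\frac\delta c-k\Big).$$
If $m$ solves the Riccati equation
$$\dot m=\Psi(m):=\dot b+m(b-m)-q,$$
then $h=\dot f+(b-m)f$ satisfies $\dot h+mh=Kf/c$.

We find a solution between the barriers
$$m_-=\mu-2k,\qquad m_+=b-u,\qquad\text{where } u=\frac s2+\sqrt{\frac{s^2}4-q}.$$
For $c\ge a$, the function $u$ is real and increasing, and $u^2-su+q=0$. Hence
$$\Psi(m_+)-\dot m_+=u/c+\dot u>0.$$
For the lower barrier put $\theta'=(1+\theta)/2$. Using (S5), $\dot b\le0$ and $1/c\le\mu/\delta$, we get for large $N$
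$$\Psi(m_-)-\dot m_-\le\theta'\mu^2-(\mu-2k)^2-ks\le\frac{4\theta'k^2}{1-\theta'}-ks<0.$$
The limits at $t=\infty$ satisfy $m_-\le-k<m_+<0$.

A solution started between the barriers at a large time therefore stays between them when run backwards to $t_a$. Let the starting time tend to infinity and take a convergent subsequence of the values at $t_a$. This gives a solution with $m_-\le m\le m_+$ on $[t_a,\infty)$.

Let $\Lambda=\int_{t_a}^tm$ and $\Lambda_-=\int_{t_a}^tm_-$. Since $h$ is bounded and $e^\Lambda\to0$,
$$e^{\Lambda(t)}h(t)=\int_t^\infty e^{\Lambda}\,\frac{-Kf}c\,dt'.$$
Consequently
$$0\le h\le h(t_a)e^{-\Lambda_-},\qquad \Delta\int_{t_a}^\infty e^{\Lambda_-}dt\le h(t_a)\le2sB.$$
The last inequality uses $1/a\le2s$ and $0<b-m\le s+1/a+2k\le2s$. Since $dt\ge dc$,
$$\Lambda_-\ge\delta\,\Phi(c/a)-2k(t-t_a).$$
The range $\frac14\le c\le\frac12$ has $t$-length greater than $0.4$, and on it $e^{\Lambda_-}\ge(256a)^{-\delta}$. This proves (S6).

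Next integrate $\dot f+(b-m)f=h$, using $b-m\ge u\ge s/2\ge m_-$. This gives
$$|f|\le B\,[1+2s(t-t_a)]\,e^{-\Lambda_-}.$$
For $c\le\theta$ we have $t-t_a\le(c-a)/(1-\theta)$, so the bracket is at most $C\delta c/a\le C\delta e^{\Phi(c/a)}$. Concavity of the logarithm gives $c-a\le\log(c/a)/\log(1/a)$. Hence $2k(t-t_a)\le o(\delta)\,\Phi(c/a)$, and (S7) follows. ∎

*Proof of (b).* Suppose a strategy has worst-case MSE $V-x$ on pure states, with $x>0$. Replace it by a function of $j$ and clip its values to $[0,1]$. The associated $f$ is a difference of two means in $[0,1]$, so $|f|\le1$. Markov's inequality for polynomials gives $|f'|\le2N^2$, and thus $B\le3N^2$.

By (S4), the lemma applies with $\theta=\frac12$ and $\Delta=x(MN+\kappa)/2\ge xsN/4$. Hence
$$x\le60N\,(256/\sqrt s)^{\delta}.$$
Since $\delta/2\ge(1-o(1))\sqrt{N/32}$ and $\sqrt{32}<6$, this is below $s^{-\sqrt N/6}$ for large $N$. ∎

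### 3. Exactness above the threshold

Both remaining parts use the following map, with $\ell$ bounded above and away from zero:
$$\zeta=a+\frac\ell4\big(2-\xi-\xi^{-1}\big)=a+\ell\sin^2\!\big(w\sqrt{a/\ell}\big),\qquad\xi=e^{2iw\sqrt{a/\ell}}.\tag{S8}$$
It sends the unit circle onto $[a,a+\ell]$. For $y\in[0,1]$, let $\xi_y\in(0,1)$ be the preimage of $\theta ay$, and put $\beta_y=\sqrt{1-\theta y}$. Then
$$\frac{1-\xi_y}{\sqrt{\xi_y}}=2\beta_y\sqrt{a/\ell},\qquad\zeta-\theta ay=\frac\ell{4\xi_y}(1-\xi_y\xi)(1-\xi_y/\xi).\tag{S9}$$

*Proof of (c).* Assume $N\le(1-\varepsilon')n_*$. By (S4), it suffices to show that $\deg f\le N$ and $Kf\le0$ on $[0,1]$ force $f=0$.

As $\theta\to1$, we have $2\theta\int d\nu/\beta_y\to8/\pi$. So we can fix $\theta$ with
$$\tau:=\frac{8(1-\varepsilon')}{\pi\sqrt\theta}<2\theta\int\frac{d\nu}{\beta_y}.\tag{S10}$$
Take $\ell=\theta-a$. The function
$$\tilde\Phi(\xi)=\int\log\frac{|1-\xi_y\xi|^2}{(1-\xi_y)^2}\,d\nu(y)$$
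is harmonic on the closed unit disc. By (S9), it equals $\Phi(\zeta/a)$ on the circle. Since $\xi^Nf(\zeta)$ is a polynomial in $\xi$, the maximum principle and (S7) give
$$|f(\zeta)|\le C\delta B\,|\xi|^{-N}e^{-\theta\delta\tilde\Phi(\xi)}\qquad(0<|\xi|\le1).$$

Evaluate this on a fixed semicircle $|w|=w_0$, $\operatorname{Im}w\ge0$. There $|\xi|^{-N}\le e^{\delta(\tau\operatorname{Im}w+o(1))}$. By (S9), $(1-\xi_y\xi)/(1-\xi_y)\to1-iw/\beta_y$ uniformly, so
$$\tilde\Phi=\int\log(1+X_y)\,d\nu+o(1),\qquad X_y=\frac{2\operatorname{Im}w}{\beta_y}+\frac{w_0^2}{\beta_y^2}.$$
We have $\log(1+X)\ge X/(1+X)$, and $X_y\to0$ uniformly as $w_0\to0$. By (S10), we can fix $w_0$ so small that
$$\theta\int\log(1+X_y)\,d\nu\ge\tau\operatorname{Im}w+w_0^2/4.$$
Then $|f(\zeta)|\le C\delta Be^{-\delta w_0^2/5}$ on the semicircle for large $N$.

As a function of $w$, $f(\zeta)=f(a)+af'(a)w^2+\cdots$ is even and entire, so this bound holds on the whole circle $|w|=w_0$. Cauchy's estimates give
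$$B\le(1+w_0^{-2})\,C\delta\,e^{-\delta w_0^2/5}\,B.$$
For large $N$ this forces $B=0$, and then $f=0$ by (S7).

To obtain $C_0$, it remains to treat each of finitely many $N$ as $M\to\infty$. Suppose nonzero solutions of $Kf\le0$ with $\deg f\le N$ exist for arbitrarily large $M$. Normalize them, divide the inequality by $s$, and pass to a convergent subsequence. The limit is a polynomial $f\ne0$ with
$$c(1-c)f'+\sqrt N(\tfrac12-c)f\le0.$$
Then $[c(1-c)]^{\sqrt N/2}f$ is nonincreasing on $[0,1]$ and vanishes at both ends, a contradiction. ∎

### 4. Strict improvement below the threshold

*Proof of (d).* Here $N\ge(1+\varepsilon')n_*$. Also $s=O(N^{3/2})$, so $a\ge1/(CN)$ and $\delta^2\sqrt a\to\infty$. We construct $f$ of degree at most $N$ with $Kf<0$ on $[0,1]$. The parameters are fixed in this order: $\theta$ close to 1, then $Z$ large, then $x_0\in(0,1]$ small, and finally $N$ large.

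*Step 1: a measure on an ellipse.* Put $\eta=1-\theta$, $\lambda=1+2\sqrt\eta$ and $\ell=1/\theta$. In (S8) take $w=x+i\eta$ with $|x|\le\frac\pi2\sqrt{\ell/a}$. Then $\xi$ runs over the circle of radius $\varrho=e^{-2\eta\sqrt{a/\ell}}$, and $\zeta$ runs over an ellipse $\mathcal E$ surrounding $[a,1]$.

Since $\beta_y\ge\sqrt\eta>\eta$, (S9) gives $\xi_y<\varrho$ for large $N$. Let $\mathcal P_y$ be the Poisson kernel of the disc $|\xi|<\varrho$ at $\xi_y$, normalized to have mean one. Its maximum is
$$\frac{\varrho+\xi_y}{\varrho-\xi_y}\le\frac{(1+o(1))\sqrt{\ell/a}}{(1-\sqrt\eta)\,\beta_y}.$$
Set
$$n=\lambda\delta\int\max\mathcal P_y\,d\nu\le(1+o(1))\frac{\lambda\sqrt\ell}{1-\sqrt\eta}\,n_*,\qquad n_1=\lceil\eta n_*\rceil.$$
Fix $\theta$ so close to 1 that $n+n_1+1\le N$ for large $N$.

Let $\omega$ have density $n-\lambda\delta\int\mathcal P_y\,d\nu$ with respect to the uniform probability measure in $x$. It is nonnegative and even, its mass is at most $n$, and $d\omega/dx\le C\delta$. For $c\in[a,1]$, the function $1/(\zeta-c)$ is holomorphic in $|\xi|<1$ and vanishes at $\xi=0$. The mean-value and Poisson formulas therefore give
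$$\int\frac{d\omega}{\zeta-c}=\lambda\delta\int\frac{d\nu(y)}{c-\theta ay}=\lambda\mu(c).\tag{S11}$$

*Step 2: discretization.* Cut the arc $x\ge x_0$ into consecutive pieces of $\omega$-mass one, discarding a remainder of mass less than one. Choose an interior point $\zeta_i$ of each piece, and define
$$f_0(c)=(2-c)^{n_1}\prod_i(c-\zeta_i)(c-\bar\zeta_i),\qquad W=-f_0'/f_0.$$
Then $f_0>0$ on $[0,1]$ and $\deg f_0\le N-1$.

For $c\in[a,1]$ we claim that $\operatorname{dist}(c,\mathcal E)\ge\sqrt{ac}/C$. Write $c=a+\ell\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, so that $\cos^2\varphi\ge\eta$. With $\psi=w\sqrt{a/\ell}$,
$$\zeta-c=\ell\sin(\psi+\varphi)\sin(\psi-\varphi).$$
Both sines have modulus at least $\operatorname{Im}\psi=\eta\sqrt{a/\ell}$. Their real arguments differ by $2\varphi$, so one has modulus at least $\frac12\sin2\varphi\ge\sqrt{\eta(c-a)/\ell}$. This proves the claim.

Replacing an integral against $\omega$ on the arc by the sum over the $\zeta_i$ costs at most the total variation of the integrand plus its supremum. By convexity, $\mathcal E$ has length at most $2\pi r$ in any disc of radius $r$. For the integrand $(\zeta-c)^{-p-1}$, $p=0,1$, the cost is therefore at most $C\operatorname{dist}(c,\mathcal E)^{-p-1}$.

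The omitted arc $|x|<x_0$ has mass at most $Cx_0\delta$. It lies in $|\zeta|\le Ca$, so by the claim its distance from $c$ is at least $c/C$. With (S11), we obtain for $c\in[a,1]$ and $p=0,1$
$$\left|\frac{d^p}{dc^p}\Big(W-\lambda\mu-\frac{n_1}{2-c}\Big)\right|\le\frac{Cx_0\delta}{c^{p+1}}+\frac C{(ac)^{(p+1)/2}}.\tag{S12}$$

*Step 3: the form of $f$.* For $z\ge1$, let $g_\pm=2\pm2\sqrt{1-1/z}$ and
$$G_0(z)=\frac z4(\lambda g)^2-z\lambda g+1=\frac z4(\lambda g-g_-)(\lambda g-g_+).$$
The inequality $\sqrt{1-\theta/z}\le\sqrt{1-1/z}+\sqrt\eta$ gives $\lambda g>g_-$. In particular $\lambda g(1)>2=g_+(1)$. Now $\lambda g$ decreases to zero while $g_+$ increases. Hence $G_0$ has exactly one zero $z_0>1$, and there $G_0'<0$ and $\lambda g>2$.

Require $Z>2z_0+2$. We take
$$f=(c-az_1)\,f_0,$$
where $z_1\in(1,Z/2)$ will be chosen in Step 5.

*Step 4: the range $Za\le c\le1$.* Let $W_f=-f'/f=W-1/(c-az_1)$ and $A=\delta/c+n_1$. Since $A^2\ge4\delta n_1/c$ and $\delta^2\sqrt a\to\infty$, we have $1/(ac)=o(A^2)$. Put $\lambda'=(1+\lambda)/2>1$. For small $x_0$ and large $N$, (S5) and (S12) give, uniformly in $z_1$,
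$$\frac{\lambda'\delta}c+\frac{n_1}4\le W_f\le CA,\qquad|W_f'|=o(A^2).$$
Also $A\le s/Z$, because $\delta/c\le s/(4Z)$ and $n_1=o(s)$. Thus $f''/f=W_f^2-W_f'\le(Cs/Z)W_f$.

Fix $Z$ with $\lambda'(1-C/Z)>1$. For large $N$,
$$\frac{Kf}f\le-(1-c)\lambda'\delta\Big(s-1-\frac{Cs}Z\Big)+s(\delta-kc)\le-sc(k-\delta)<0.$$
Since $f>0$ on this range, $Kf<0$.

*Step 5: the range $0\le c\le Za$.* Write $c=az$ and $U(z)=(a/\delta)W(az)$. For $x\ge x_0$ we have
$$|\zeta-c|\ge a(1+x^2)/C',$$
where $C'$ depends only on $\theta,Z,x_0$. For large $x$ this follows from $|\zeta-a|\ge4ax^2/\pi^2$. For bounded $x$ it follows from $\zeta/a\to1+(x+i\eta)^2$, whose imaginary part is at least $2\eta x_0$.

Each unit interval of $x$ contains at most $C\delta$ of the $\zeta_i$, and $an_1/\delta\to0$. Hence $U,U',U''$ are bounded on $[0,Z]$, uniformly in $N$. Substituting in $K$ gives, with error $o(1)$ in $C^1[0,Z]$,
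$$G(z):=\frac{(Kf_0)(az)}{s\delta\,f_0(az)}=\frac z4(U-2)^2+1-z+o(1).\tag{S13}$$

By (S12), $U=\lambda g+O(x_0)+o(1)$ in $C^1[1,Z]$, and so $G=G_0+O(x_0)+o(1)$ there. The $O$-constants depend only on $\theta$ and $Z$. Choose a closed interval $I\subset(1,Z/2)$, with $z_0$ in its interior, on which $\lambda g>2$ and $G_0'<0$. For small $x_0$ and large $N$ the following hold, with bounds independent of $N$:

- On $I$, both $U-2$ and $-G'$ are bounded below by a positive constant.
- Outside $I$, $G$ is bounded away from zero. It is positive on the left of $I$ and negative on the right.

On $[1,Z]$ these follow by comparison with $G_0$. On $[0,1]$ use (S13). The number $U(1)-2$ is bounded below and $U'$ is bounded, so the term $z(U-2)^2/4$ is bounded below near $z=1$. The term $1-z$ is bounded below elsewhere.

Let $z_1$ be the unique zero of $G$ in $I$. The product rule gives
$$\frac{Kf}{f_0}=4\delta^2(z-z_1)\,G(z)+2\delta\,\big[z(2-U)+o(1)\big].$$
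On $I$, the first term is nonpositive and the second is negative. Outside $I$, the first is at most a negative constant times $\delta^2$, and the second is $O(\delta)$. Together with Step 4, this gives $Kf<0$ on $[0,1]$.

*Step 6: mixed states.* Write $f=\sum_je_jp_j$, and put $E=\sum_je_j\Pi_j$ and $\Pi=\sum_j\Pi_j$. The operator $E$ is $\Pi$ times a polynomial in $T$, and it commutes with $\hat c$. The observable $\hat c+\alpha E$ has MSE
$$v_{\hat c}+2\alpha D+O(\alpha^2),\qquad D=\mathrm{Tr}[\Omega(\hat c-c)E].$$
We show that $D<0$ wherever $v_{\hat c}=V$.

By (S1), for $N\ge2$ that equality requires $\mathrm{Tr}\,\rho^2\sigma=\mathrm{Tr}\,\rho\sigma^2=c$. If $\rho$ is not pure, then $\rho-\rho^2$ has the same support as $\rho$, and likewise for $\sigma$. So either both states are pure or $\rho\sigma=0$.

For pure states, $D=Kf(c)/(MN+\kappa)<0$. If $\rho\sigma=0$, then $\mathrm{Tr}[\Omega\Pi\pi]$ equals $\mathrm{Tr}[\Omega\Pi]>0$ for permutations $\pi\in S_N\times S_M$, and vanishes for all other permutations. Comparison with an orthogonal pure pair gives
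$$D=\mathrm{Tr}[\Omega\Pi]\,\frac{Kf(0)}{MN+\kappa}<0.$$

The set of pairs of states is compact. Hence $D$ is bounded above by a negative constant on a neighbourhood of $\{v_{\hat c}=V\}$, and $v_{\hat c}$ is bounded away from $V$ outside it. A small $\alpha>0$ therefore gives $R_d<V$. ∎
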